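\documentclass{article}

\usepackage{hyperref}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\net}{net}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}

\title{Voting paradoxes beyond pairwise majorities and the dimension of Euclidean preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every pattern of pairwise majority margins that can occur at all occurs with 2-dimensional Euclidean preferences. We determine how far this extends beyond pairs, under norm $\ell_2$. Suppose that positional scoring rules are applied to all sets of at most $k$ candidates out of $n$. We prove that all possible outcomes occur in a dimension independent of $n$ if and only if all the scoring vectors are self-dual, as the Borda vector is. Dimension $2\lfloor k/2\rfloor$ is then enough. This follows from a McGarvey--Debord theorem for $k$-tuples, in which that dimension is optimal. For plurality and for generic scoring rules with $k\ge 3$, we prove that dimension $\Omega\big((n/k)^{1-1/\lceil k/2\rceil}\big)$ is necessary. The required dimension thus jumps from $2$ to $\Omega(\sqrt n)$ when three-way races are allowed, and it is within a logarithmic factor of the trivial bound $n-1$ once $k\ge\log_2 n$. For plurality and fixed $k\ge3$, the same lower bound holds for almost every assignment of winners.
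\end{abstract}

\section{Introduction}

Voting paradoxes arise when one electorate is consulted on several sets of candidates, or \emph{agendas}. For agendas of size two, McGarvey \cite{mcgarvey} showed that the results can be arbitrary, and Debord \cite{debord} that the margins are constrained only by parity. Saari \cite{saari} proved the corresponding theorem for larger agendas. If a weak order is prescribed independently on every agenda, then some electorate produces all these orders under the plurality rule. The same is true for almost every choice of positional scoring rules.

One may hope that such behaviour disappears when preferences come from a small number of issues. In the standard model, voters and candidates are points of $\R^d$ and voters prefer nearer candidates. For $d=1$ there are indeed no majority cycles. However, Escoffier, Spanjaard and Tydrichov\'a \cite{est} showed that the McGarvey--Debord theorem already holds in full for $d=2$. A rule that reads only pairwise margins therefore gains nothing from planar preferences, and the hardness of the Kemeny and Slater rules carries over to the plane. They conclude by asking about the complexity of problems that cannot be expressed through these margins.

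Behind that question lies a structural one. Is their theorem specific to pairs, or does every paradox on small agendas occur in small dimension? Lower bounds on the dimension are known when a whole profile must be represented \cite{bl}, and when all choice probabilities must be approximated with given positions of the candidates \cite{cns}. Here the positions, the rankings and the number of voters are all free, and only the results must be reproduced. For pairs, this freedom brings the dimension down to $2$. For agendas of any bounded size, we are not aware of an earlier lower bound that grows with the number of candidates.

Let $W=(w^2,\dots,w^k)$ be a \emph{scoring system}, with one scoring vector for each agenda size up to $k$. Let $\dim_W(n)$ be the least dimension in which Euclidean preferences produce every outcome that $W$ can produce on $n$ candidates (formal definitions are in Section~\ref{sec:def}). A vector $(w_1,\dots,w_j)$ is \emph{self-dual} if $w_i+w_{j+1-i}$ does not depend on $i$. Our first result classifies the systems for which a bounded dimension suffices.

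\begin{theorem}\label{th:dichotomy}
Fix $k\ge2$ and a scoring system $W=(w^2,\dots,w^k)$. If all its vectors are self-dual, then $\dim_W(n)\le 2\lfloor k/2\rfloor$ for all $n$. Otherwise $\dim_W(n)=\Omega(\log\log n)$, and in particular $\dim_W(n)$ is unbounded.
\end{theorem}

The upper bound comes from a McGarvey--Debord theorem for tuples. The \emph{net count} of a tuple of candidates is the number of voters who rank them in that order, minus the number who rank them in the opposite order. For a pair it is the majority margin, so the case $k=2$ of the first assertion below is the $\ell_2$ theorem of \cite{est}.

\begin{theorem}\label{th:net}
Fix $k\ge 2$ and let $d=2\lfloor k/2\rfloor$. For every profile there is a $d$-Euclidean profile with the same net counts on all tuples of at most $k$ candidates. It can be computed, with its embedding, in polynomial time. For every $n\ge d+1$, there is a profile on $n$ candidates for which dimension $d-1$ does not suffice.
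\end{theorem}

For most systems the required dimension is far larger than $\log\log n$. Call $(w_1,\dots,w_j)$ \emph{nondegenerate} if $\sum_i(-1)^{i-1}\binom{j-1}{i-1}w_i\neq0$. This excludes a single hyperplane, and it holds for plurality and for veto. The next theorem shows that Saari's theorem needs a dimension polynomial in $n$, with an exponent that tends to $1$ as $k$ grows.

\begin{theorem}\label{th:poly}
There is an absolute constant $\gamma>0$ such that, for $3\le k\le n$ and every system $W=(w^2,\dots,w^k)$ of nondegenerate vectors,
$$\dim_W(n)\ \ge\ \gamma\,(n/k)^{1-1/\lceil k/2\rceil}.$$
\end{theorem}

The outcome used in this proof consists of exact ties. For plurality, the bound also applies to typical outcomes, even when only the winners are prescribed.

\begin{theorem}\label{th:random}
Fix $k\ge3$. In each agenda of size between $2$ and $k$, designate one candidate, uniformly and independently. With probability tending to $1$ as $n\to\infty$, the following holds. Every $d$-Euclidean profile in which each designated candidate has the largest plurality score of its agenda satisfies $d\ge\gamma\,(n/k)^{1-1/\lceil k/2\rceil}$.
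\end{theorem}

By Saari's theorem, every such assignment of winners is produced by some profile, and hence by one in dimension $n-1$. Two special cases summarize the picture.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(a)] Let $k=3$ and $n\ge3$. If $w^3$ is the Borda vector, then $\dim_W(n)=2$. For every other scoring rule on triples, $\dim_W(n)=\Omega(\sqrt n)$.
\item[(b)] For plurality with $\log_2 n\le k\le n$, we have $\Omega(n/\log n)\le\dim_W(n)\le n-1$.
\end{enumerate}
\end{corollary}

The construction for Theorem~\ref{th:net} generalizes the nearly antipodal voters of \cite{est}. Its algebraic part is a concrete instance of the Varchenko--Gelfand theory of functions on the cells of a hyperplane arrangement \cite{vg}, and we prove what we need directly. The case $k=3$ of Theorem~\ref{th:poly} is related to Forster's sign-rank bound \cite{forster} and to Sherstov's bound on nearly uncorrelated halfspaces \cite{sherstov}, which both give a square root. To go beyond the exponent $1/2$ we use the whole order of a voter's utilities. We show that the candidates below a given rank often form a spectrally biased sample of all candidates, whereas ties force such samples to behave like random ones.

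Section~\ref{sec:def} fixes the notation and states three known tools. Theorem~\ref{th:net} is proved in Section~\ref{sec:net}, and Theorems~\ref{th:dichotomy}, \ref{th:poly} and~\ref{th:random} in Sections~\ref{sec:dichotomy}, \ref{sec:poly} and~\ref{sec:random}.

\section{Definitions and notations}\label{sec:def}

\subsection{Profiles and Euclidean preferences}

Let $C=\{c_1,\dots,c_n\}$ be the set of candidates. A \emph{profile} $\cP$ gives a strict ranking $>_v$ of $C$ for each voter $v$ of a finite nonempty set $V$. We write $\|\cdot\|$ for the $\ell_2$ norm of a vector and for the operator norm of a matrix.

\begin{definition}
Let $d\ge1$. A profile is \emph{$d$-Euclidean} if there is a map $h:C\cup V\to\R^d$ such that $a>_v b$ holds exactly when $\|h(v)-h(a)\|<\|h(v)-h(b)\|$.
\end{definition}

Every profile is $(n-1)$-Euclidean, as one sees by placing the candidates at the vertices of a regular simplex \cite{bl}.

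\subsection{Scoring systems}

A \emph{scoring vector} of length $j$ is a nonconstant real vector with $w_1\ge\dots\ge w_j$. We denote the mean of its entries by $\bar w$. Vectors related by an increasing affine map define the same rule and are identified. On an agenda $S\subseteq C$ of size $j$, each voter gives $w_i$ points to her $i$-th favourite member of $S$, and the total scores define a weak order on $S$.

\begin{definition}
Let $W=(w^2,\dots,w^k)$, where $w^j$ is a scoring vector of length $j$. The \emph{outcome} of a profile is the list of these weak orders over all agendas $S$ with $2\le|S|\le k$. We define $\dim_W(n)$ as the least $d$ such that the outcome of every profile on $n$ candidates is also the outcome of a $d$-Euclidean profile.
\end{definition}

The profile that contains each ranking once makes all candidates tie in every agenda. We call this the \emph{tied outcome}.

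\subsection{Net counts and signed profiles}

\begin{definition}
For distinct candidates $a_1,\dots,a_j$, we set
$$\net(a_1,\dots,a_j)=|\{v: a_1>_v\dots>_v a_j\}|-|\{v: a_j>_v\dots>_v a_1\}|.$$
\end{definition}

\begin{example}
Take two voters with rankings $a>b>c$ and $c>b>a$. All net counts are zero. The self-dual Borda vector $(2,1,0)$ gives a three-way tie, while plurality $(1,0,0)$ gives the scores $1,0,1$. From length four on there are self-dual vectors other than Borda's, such as $(1,0,0,-1)$.
\end{example}

A \emph{signed profile} $H$ is a formal integer combination of rankings. For a real function $f$ on rankings, $\langle H,f\rangle$ is the sum of $f$ over $H$, with multiplicities. We call $f$ \emph{odd} if reversing a ranking changes the sign of $f$. We will use two observations.
\begin{enumerate}
\item[(O1)] If $f$ is odd and depends only on the order of $j$ given candidates, then $\langle H,f\rangle$ is determined by the net counts of $j$-tuples.
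\item[(O2)] Replace each ranking of multiplicity $-\mu<0$ by $\mu$ copies of its reverse. This removes all negative multiplicities and preserves $\langle H,f\rangle$ for every odd $f$.
\end{enumerate}

\subsection{Known tools}

\begin{fact}[Haussler \cite{haussler}]\label{f:vc}
Let $\mathcal H$ be a family of subsets of a finite set $V$, of VC-dimension at most $\nu$, and let $0<\epsilon<1$. There is a list of at most $e(\nu+1)(2e/\epsilon)^\nu$ sets such that each member of $\mathcal H$ differs from one of them in at most $\epsilon|V|$ elements.
\end{fact}

The \emph{leverage scores} of a matrix are the diagonal entries of the orthogonal projection onto its column space.

\begin{fact}[Cohen et al.\ {\cite[Lemma 1]{cohen}}]\label{f:lev}
For every real $n\times r$ matrix $A$ and every $\alpha>0$, there is a diagonal matrix $D$ such that all leverage scores of $DA$ are at most $\alpha$. Its diagonal entries lie in $[0,1]$, and at most $r/\alpha$ of them differ from $1$.
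\end{fact}

\begin{fact}[Matrix Khintchine inequality \cite{buchholz}; see {\cite[Section 4]{tropp}}]\label{f:kh}
Let $M_1,\dots,M_n$ be symmetric matrices of the same order, at most $r$. Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs. For even $q\ge2$,
$$\E\tr\Big(\sum_b\epsilon_bM_b\Big)^q\le r\Big(q\,\Big\|\sum_bM_b^2\Big\|\Big)^{q/2}.$$
\end{fact}

\section{Proof of Theorem~\ref{th:net}}\label{sec:net}

Throughout this section $d=2\lfloor k/2\rfloor$.

\subsection{Dimension $d$ is sufficient}

For $i\ne j$, let $y_{ij}$ be the function on rankings that equals $1$ if $c_j$ is above $c_i$, and $0$ otherwise. Let $s_{ij}=2y_{ij}-1$, which is odd. Let $\mathcal A$ be the span of all products of at most $d-1$ of the functions $y_{ij}$.

The indicator of $a_1>\dots>a_j$ is a product of $j-1$ such functions. Expand it in the $s_{ij}$. Subtracting the indicator of the opposite order leaves only terms of odd degree. The largest odd number not exceeding $k-1$ is $d-1$. So the net count of a tuple of at most $k$ candidates has the form $\langle\cP,f\rangle$ with $f$ odd and $f\in\mathcal A$.

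An \emph{increasing forest} is a set $F$ of pairs $(i,j)$, with $1\le i<j\le n$, whose second entries are distinct. We call $i$ the parent of $j$. Such a set is acyclic as a graph on $\{1,\dots,n\}$, since the largest vertex of a cycle would have two parents. Let $\mathcal F$ be the set of increasing forests with at most $d-1$ edges, including the empty one. Put $y_F=\prod_{(i,j)\in F}y_{ij}$ and $\omega(F)=\sum_{(i,j)\in F}j$.

\begin{lemma}\label{l:span}
The functions $y_F$ with $F\in\mathcal F$ span $\mathcal A$.
\end{lemma}

\begin{proof}
Since $y_{ji}=1-y_{ij}$ and $y_{ij}^2=y_{ij}$, it suffices to treat products of distinct $y_{ij}$ with $i<j$. For $i<i'<j$, distinguishing whether $c_{i'}$ is above $c_i$ gives
$$y_{ij}\,y_{i'j}=y_{ii'}\,y_{i'j}+(1-y_{ii'})\,y_{ij}.$$
This substitution does not increase the degree, and it decreases the sum of the second indices in each resulting product. After finitely many substitutions, only increasing forests remain.
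\end{proof}

Place each $c_i$ at a point $h_i\in\R^d$. For now we assume the following condition, and we construct such points afterwards.
\begin{itemize}
\item[$(*)$] For every forest on $\{1,\dots,n\}$ with at most $d$ edges, the vectors $h_j-h_i$ of its edges are linearly independent.
\end{itemize}
Call a ranking \emph{available} if, for some $x\in\R^d$, it lists the candidates by strictly decreasing values of $x\cdot h_i$. A voter at $tx$ has this ranking when $t$ is large, because $\|tx-h_i\|^2=t^2\|x\|^2-2t\,x\cdot h_i+\|h_i\|^2$. The reverse of an available ranking is available, using $-x$.

Let $F\in\mathcal F$. Adding an edge between two components of $F$ gives a forest with at most $d$ edges. By $(*)$, there is therefore a vector $x_F$ such that $x_F\cdot h_i=x_F\cdot h_j$ exactly when $i$ and $j$ are in the same component of $F$. For each $\sigma\in\{-1,1\}^F$, condition $(*)$ also gives a vector $z_\sigma$ with
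$$z_\sigma\cdot(h_j-h_i)=\sigma_{ij}\,2^{-j}\qquad\text{for all }(i,j)\in F.$$
Order the candidates in the direction $x_F+\epsilon z_\sigma$, for a small $\epsilon>0$. Then:
\begin{itemize}
\item The order of two candidates in different components does not depend on $\sigma$.
\item If $i<j$ are in the same component, then $z_\sigma\cdot(h_j-h_i)$ is a signed sum of distinct powers of $2$, one for each edge on the path from $i$ to $j$. It is nonzero, and its sign depends only on $\sigma_{e(i,j)}$, where $e(i,j)$ is the edge of that path with the smallest second entry.
\end{itemize}
We thus obtain an available ranking $>_\sigma$. Define the signed profile
$$\Gamma_F=\sum_{\sigma\in\{-1,1\}^F}\Big(\prod_{e\in F}\sigma_e\Big)\,[>_\sigma].$$
When $d=2$ and $F$ is a single edge, (O2) turns $\Gamma_F$ into two voters who agree on one pair only. This is the gadget of \cite{est}.

\begin{lemma}\label{l:tri}
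We have $\langle\Gamma_F,y_F\rangle=1$. If $G\in\mathcal F\setminus\{F\}$ and $\langle\Gamma_F,y_G\rangle\ne0$, then $\omega(G)>\omega(F)$, and either $|G|>|F|$ or $G$ has the same components as $F$.
\end{lemma}

\begin{proof}
The function $y_F$ equals $1$ on $>_\sigma$ if all the signs are $+1$, and $0$ otherwise. This gives the first claim.

Let $i<j$ be in the same component of $F$. As $i$ is not a descendant of $j$, the path from $j$ to $i$ begins by going to the parent $i'$ of $j$. If $i'\ne i$, the rest of the path contains, for the same reason, an edge with second entry $\max(i,i')<j$. So the second entry of $e(i,j)$ is at most $j$, with equality only if $e(i,j)=(i,j)$.

If $\langle\Gamma_F,y_G\rangle\ne0$, then $y_G(>_\sigma)$ depends on every coordinate of $\sigma$. Hence each edge of $F$ equals $e(i,j)$ for some $(i,j)\in G$. It follows that $|G|\ge|F|$ and $\omega(G)\ge\omega(F)$, and that $\omega(G)=\omega(F)$ forces $G=F$. If $|G|=|F|$, then every edge of $G$ lies within a component of $F$, so the two forests have the same components.
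\end{proof}

Write the matrix $(\langle\Gamma_F,y_G\rangle)_{F,G\in\mathcal F}$ as $\Id+N$. Consider a sequence of forests in which each consecutive pair indexes a nonzero entry of $N$. By Lemma~\ref{l:tri}, these forests are distinct, their sizes are nondecreasing, and those of equal size have the same components. There are $(m-1)!$ increasing trees on $m$ given vertices, so at most $(d-1)!$ members of $\mathcal F$ have given components. The sequence thus has at most $d!$ terms, and $N^{d!}=0$.

Consequently $(\Id+N)^{-1}=\sum_{l<d!}(-N)^l$ is an integer matrix. As $|\mathcal F|\le n^{2(d-1)}$ and the entries of $N$ are at most $2^{d-1}$ in absolute value, the entries of this inverse are polynomially bounded in $n$.

Given a profile $\cP$, we can therefore find polynomially bounded integers $\lambda_F$ such that $H=\sum_F\lambda_F\Gamma_F$ satisfies $\langle H,y_G\rangle=\langle\cP,y_G\rangle$ for all $G\in\mathcal F$. The case $G=\emptyset$ shows that $H\neq0$. By Lemma~\ref{l:span}, $H$ and $\cP$ have the same net counts on tuples of at most $k$ candidates. Applying (O2) to $H$ gives a profile with these net counts that contains only available rankings. This profile is $d$-Euclidean.

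\medskip
{\bf Explicit construction}

We choose $h_1,h_2,\dots$ in turn on the curve $(t,t^2,\dots,t^d)$. The span of the edge vectors of a forest depends only on its components. When adding $h_j$, it is thus enough to check $(*)$ for forests in which $j$ is a leaf. This requires $h_j$ to avoid at most $n^{2d}$ proper affine subspaces. Each of them meets the curve in at most $d$ points, so some positive integer $t\le dn^{2d}+1$ works.

The vector $x_F$ is found in the same way, on a curve $\sum_l t^lg_l$, where $(g_l)$ is a rational basis of the orthogonal complement of the edge vectors of $F$. The vectors $z_\sigma$ solve rational linear systems. All these numbers have polynomial bit size, and so do suitable values of $\epsilon$ and of the voters' distances. The construction therefore takes polynomial time for fixed $k$.

\subsection{Dimension $d-1$ is not sufficient}

We may assume that $n=d+1$, since deleting candidates preserves both the remaining net counts and the property of being Euclidean. A \emph{top set} of a ranking is the set of its first $i$ candidates, for some $i$. Bottom sets are defined similarly.

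In a $(d-1)$-Euclidean profile, some nonempty proper subset of $C$ is a top set of no voter. Indeed, there is a nonzero $\lambda\in\R^C$ with $\sum_c\lambda_c=0$ and $\sum_c\lambda_ch(c)=0$. The sum $\sum_c\lambda_c(\|x-h(c)\|^2-\theta)$ then depends on neither $x$ nor $\theta$. Changing the sign of $\lambda$ if necessary, we may assume that it is nonnegative. If $\{c:\lambda_c>0\}$ were a top set of a voter at $x$, a threshold $\theta$ separating this set from its complement would make the sum negative.

We now build net counts that force every nonempty proper subset to be a top set. For $I\subseteq C$ and $b\notin I$, put
$$g_{I,b}=\mathbf 1[\text{the set above $b$ is exactly $I$}]-\mathbf 1[\text{the set below $b$ is exactly $I$}].$$
The first indicator is a product of $d$ comparisons with $b$, and $d$ is even. So $g_{I,b}$ is a combination of products of an odd number, at most $d-1$, of signs that involve $b$. Each such product depends on at most $d\le k$ candidates. By (O1), the net counts determine $\langle\cP,g_{I,b}\rangle$.

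For each $I$ with $1\le|I|\le d-1$, choose $a\in I$ and distinct $b,c\notin I$. Consider the six rankings that list $I\setminus\{a\}$ in a fixed order, then a permutation of $a,b,c$, then the other candidates in a fixed order. Let $H_I$ be their sum, weighted by the sign of the permutation. Then:
\begin{itemize}
\item Every set occurs as a top set in $H_I$ with total multiplicity zero, and likewise as a bottom set. Hence $\sum_{b'\notin I'}\langle H_I,g_{I',b'}\rangle=0$ for every proper subset $I'$.
\item We have $\langle H_I,g_{I,b}\rangle\in\{1,2\}$. The first indicator holds only for the order $abc$, of sign $+1$. The second can hold only for $cba$, of sign $-1$.
\end{itemize}
By avoiding finitely many hyperplanes, we can choose an integer combination $H$ of the $H_I$ such that, for each of these sets $I$, some $\langle H,g_{I,b}\rangle$ is nonzero. For fixed $I$ these numbers sum to zero, so both signs occur.

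Turn $H$ into a profile $\cP$ by (O2). In any profile with the net counts of $\cP$, each $I$ with $1\le|I|\le d-1$ is a top set of one voter and a bottom set of another. Taking complements of singletons, each set of size $d$ is a top set too. Such a profile is not $(d-1)$-Euclidean. \qed

\section{Proof of Theorem~\ref{th:dichotomy}}\label{sec:dichotomy}

If $w$ is self-dual, then $w_i+w_{j+1-i}=2\bar w$ for all $i$. So the number of points that a voter gives to a candidate, minus $\bar w$, is an odd function of her ranking of the agenda. By (O1), the net counts determine all differences of scores. The first half of the theorem now follows from Theorem~\ref{th:net}.

For the second half we prove a more general statement. The \emph{pattern} of a voter on a tuple $(a_1,\dots,a_j)$ of distinct candidates is the permutation $\pi$ for which $\pi(i)$ is the rank of $a_i$ within the tuple. The reversed ranking has pattern $\bar\pi=j+1-\pi$. For a real function $f$ on patterns, the \emph{$f$-tally} of the tuple is the sum of $f$ over the voters.

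\begin{proposition}\label{p:ramsey}
Fix $j\ge3$ and $f$ such that $f(\pi)+f(\bar\pi)\ne0$ for some $\pi$. If all $f$-tallies of a $d$-Euclidean profile on $n$ candidates vanish, then $d=\Omega(\log\log n)$.
\end{proposition}

\begin{proof}
Scale $f$ so that $|f|\le1$. Put $\eta=|f(\pi)+f(\bar\pi)|$ and $\epsilon=\eta/(4j)$. For $s<t$, let $V_{st}$ be the set of voters who prefer $c_s$ to $c_t$. These sets are cut out by halfspaces, so they form a family of VC-dimension at most $d+1$. Fact~\ref{f:vc} gives a list of $L=2^{O(d)}$ sets. Colour each pair $s<t$ with a set of the list that differs from $V_{st}$ in at most $\epsilon|V|$ voters.

Suppose that $n>(j-1)^L$. Then there are indices $t_1<\dots<t_j$ whose consecutive pairs all have the same colour $V^*$. This is the Erd\H os--Szekeres argument \cite{es}. Label each $t$ by the vector that records, for each colour, the number of vertices of a longest increasing path of that colour ending at $t$. The labels of $s<t$ differ in the colour of the pair, so the labels cannot all lie in $\{1,\dots,j-1\}^L$.

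With at most $(j-1)\epsilon|V|$ exceptions, the voters of $V^*$ rank $c_{t_1}>\dots>c_{t_j}$, and the other voters rank these candidates in the opposite order. Arrange these candidates in two tuples, on which the order $c_{t_1}>\dots>c_{t_j}$ has patterns $\pi$ and $\bar\pi$. Each nonexceptional voter contributes $f(\pi)+f(\bar\pi)$ to the sum of the two tallies. The absolute value of this sum is thus at least $(\eta-4(j-1)\epsilon)|V|>0$, a contradiction. Hence $n\le(j-1)^L$, which gives the claim.
\end{proof}

Suppose now that $w=w^j$ is not self-dual, so that $j\ge3$. The function $f(\pi)=w_{\pi(1)}-\bar w$ satisfies the hypothesis of Proposition~\ref{p:ramsey}. All its tallies vanish in any profile with the tied outcome. This completes the proof of Theorem~\ref{th:dichotomy}. \qed

\medskip
Proposition~\ref{p:ramsey} is also a converse to Theorem~\ref{th:net}. For a function $f$ of mean zero, the profile that contains each ranking once has all tallies equal to zero. So the $f$-tallies of all profiles can be reproduced in a bounded dimension if and only if $f$ is odd.

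\section{Proof of Theorem~\ref{th:poly}}\label{sec:poly}

For $a\in C$ and $T\subseteq C\setminus\{a\}$, let $p(a,T)$ be the fraction of voters who prefer $a$ to every member of $T$. This is the plurality share of $a$ in the agenda $T\cup\{a\}$. We measure the distance from a tie by
$$\beta(a,T)=p(a,T)-\frac1{|T|+1},\qquad \mathcal E_q=\frac1n\sum_{a\in C}\ \sum_{\substack{T\subseteq C\setminus\{a\}\\ 1\le|T|\le q}}\beta(a,T)^2 .$$
The condition $\mathcal E_q=0$ is known as restricted min-wise independence \cite{broder}. Theorems~\ref{th:poly} and~\ref{th:random} both rest on the following inequality.

\begin{proposition}\label{p:main}
There is an absolute constant $K\ge16$ such that, for every even $q\ge2$ and every $d$-Euclidean profile on $n$ candidates, with $r=d+2$,
$$\max(r,\mathcal E_q)\,\Big(\frac{Kqr}{n}\Big)^{q/2}\ \ge\ 1 .$$
\end{proposition}

If $n\le32r$ there is nothing to prove. Otherwise we delete at most seven candidates, so that $n=8m$ with $m\ge2$. This divides $n$ by at most $2$ and multiplies $\mathcal E_q$ by at most $2$, which only affects the value of $K$.

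We will associate a matrix with each ranking and each candidate. These matrices are often large for a Euclidean voter, and small for a uniformly random ranking. Their $q$-th moments depend only on plurality shares, which lets us compare the two cases.

\subsection{The matrices}

Let $A$ be the $n\times r$ matrix with rows $(1,h(b),\|h(b)\|^2)$ for $b\in C$, and let $U\subseteq\R^C$ be its column space. Then $U$ contains the constants, and it contains the utility function $b\mapsto-\|h(v)-h(b)\|^2$ of each voter $v$.

Apply Fact~\ref{f:lev} with $\alpha=16r/n$. We obtain weights $D_b\in[0,1]$, of which at most $n/16=m/2$ differ from $1$. Take a matrix whose columns form an orthonormal basis of the column space of $DA$, and write its rows as column vectors $e_b$. They have at most $r$ coordinates, and:
\begin{itemize}
\item $\sum_be_be_b^{\top}=\Id$, and $\|e_b\|^2\le\alpha$ for all $b$;
\item for each $z\in U$ there is a vector $\xi$ with $\xi\cdot e_b=D_bz(b)$ for all $b$.
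\end{itemize}
Put $M_b=e_be_b^{\top}-\Id/n$. With $\preceq$ denoting the semidefinite order, we have
\begin{equation}\label{eq:M}
\sum_bM_b=0,\qquad \sum_bM_b^2=\sum_b\|e_b\|^2e_be_b^{\top}-\frac{\Id}{n}\preceq\alpha\,\Id .
\end{equation}
For a ranking $>$ and a candidate $a$, define
$$X(>,a)=\sum_{b\,:\,a>b}M_b .$$

\subsection{Euclidean voters}

\begin{lemma}\label{l:voter}
For every voter $v$, at least $n/8$ candidates $a$ satisfy $\|X(>_v,a)\|\ge1/40$.
\end{lemma}

\begin{proof}
Let $u\in U$ be the utility function of $v$. List the candidates as $b_1,\dots,b_n$ from worst to best, and put $X_j=X(>_v,b_{j+1})=\sum_{i\le j}M_{b_i}$.

Fix $j$ with $2m\le j<3m$, and consider the adjacent blocks $\{b_{j+1},\dots,b_{j+m}\}$ and $\{b_{j+m+1},\dots,b_{j+2m}\}$. At least $2m$ candidates lie below both blocks, and at least $2m$ lie above both. The utilities in each block span an interval. Let $B$ be a block whose interval is shortest, let $\Delta>0$ be its length, and let $\theta$ be its midpoint.

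The function $z=u-\theta$ belongs to $U$, and $|z|\le\Delta/2$ on $B$. Every candidate separated from $B$ by the other block has $|z|\ge3\Delta/2$. There are at least $2m$ such candidates, and at least $3m/2$ of them have $D_b=1$. For the vector $\xi$ associated with $z$, it follows that
$$\frac{\sum_{b\in B}(\xi\cdot e_b)^2}{\|\xi\|^2}=\frac{\sum_{b\in B}D_b^2z(b)^2}{\sum_{b\in C}D_b^2z(b)^2}\le\frac{m\,\Delta^2/4}{(3m/2)(9\Delta^2/4)}=\frac2{27}.$$
As $|B|/n=1/8$, we get $\|\sum_{b\in B}M_b\|\ge\frac18-\frac2{27}>\frac1{20}$.

This sum equals $X_{j+m}-X_j$ or $X_{j+2m}-X_{j+m}$. So one of $X_j$, $X_{j+m}$, $X_{j+2m}$ has norm at least $1/40$. The $m$ choices of $j$ give disjoint triples of indices, and the lemma follows.
\end{proof}

Since $q$ is even, $\tr X^q\ge\|X\|^q$ for every symmetric $X$. Writing $\E_v$ for the average over the voters, we obtain
\begin{equation}\label{eq:lower}
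\frac1n\sum_a\E_v\tr X(>_v,a)^q\ \ge\ \frac{40^{-q}}8 .
\end{equation}

\subsection{Random rankings}

Let $\E_{\mathrm{unif}}$ denote expectation over a uniformly random ranking of $C$. This ranking need not be compatible with the embedding.

\begin{lemma}\label{l:unif}
For each candidate $a$, we have $\E_{\mathrm{unif}}\tr X(>,a)^q\le 2^qr\,(q\alpha)^{q/2}$.
\end{lemma}

\begin{proof}
Generate the ranking from independent uniform utilities in $[0,1]$, and condition on the utility $x$ of $a$. For $b\ne a$, the indicators $y_b$ of the events $a>b$ are independent with mean $x$. By \eqref{eq:M},
$$X(>,a)=Y-xM_a,\qquad\text{where } Y=\sum_{b\ne a}(y_b-x)M_b .$$
Let $(y'_b)$ be an independent copy of $(y_b)$. By convexity, $\E\tr Y^q$ is at most $\E\tr(\sum_{b\neq a}(y_b-y_b')M_b)^q$. Given the values $|y_b-y'_b|\in\{0,1\}$, the nonzero differences are independent uniform signs. Fact~\ref{f:kh} and \eqref{eq:M} then give $\E\tr Y^q\le r(q\alpha)^{q/2}$.

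By \eqref{eq:M} we also have $M_a^2\preceq\alpha\,\Id$, so $\tr M_a^q\le r\alpha^{q/2}$. We conclude by the triangle inequality for the norm $(\E\tr(\cdot)^q)^{1/q}$ on random symmetric matrices.
\end{proof}

\begin{lemma}\label{l:transfer}
We have
$$\frac1n\sum_a\big|\E_v\tr X(>_v,a)^q-\E_{\mathrm{unif}}\tr X(>,a)^q\big|\le\sqrt{2r\mathcal E_q}\,(q\alpha)^{q/2}.$$
\end{lemma}

\begin{proof}
For $\mathbf b=(b_1,\dots,b_q)\in C^q$, let $t(\mathbf b)=\tr(M_{b_1}\cdots M_{b_q})$, and let $T(\mathbf b)$ be the set of entries of $\mathbf b$. The term $t(\mathbf b)$ occurs in the expansion of $\tr X(>,a)^q$ exactly when $a$ is above all of $T(\mathbf b)$. The difference of expectations for $a$ is therefore
\begin{equation}\label{eq:diff}
\sum_{\mathbf b\in(C\setminus\{a\})^q}t(\mathbf b)\,\beta(a,T(\mathbf b)).
\end{equation}

To bound the coefficients, put $\Psi=\sum_be_be_b^{\top}\otimes e_be_b^{\top}$. Then $\sum_bM_b\otimes M_b=\Psi-\Id/n$, and so
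$$\sum_{\mathbf b\in C^q}t(\mathbf b)^2=\tr\Big(\sum_bM_b\otimes M_b\Big)^q=\tr(\Psi-\Id/n)^q .$$
We have $0\preceq\Psi\preceq\alpha\sum_be_be_b^{\top}\otimes\Id=\alpha\,\Id$ and $\tr\Psi=\sum_b\|e_b\|^4\le\alpha r$. Hence $\tr\Psi^q\le r\alpha^q$. As $\Psi$ has at most $r^2$ eigenvalues, all nonnegative,
$$\sum_{\mathbf b}t(\mathbf b)^2\le\tr\Psi^q+r^2n^{-q}\le2r\alpha^q .$$
Each set $T$ equals $T(\mathbf b)$ for at most $q^q$ sequences $\mathbf b$. The lemma follows by applying the Cauchy--Schwarz inequality to \eqref{eq:diff}, and then to the average over $a$.
\end{proof}

Combining \eqref{eq:lower} with Lemmas~\ref{l:unif} and~\ref{l:transfer} gives
$$\frac{40^{-q}}8\le\Big(2^qr+\sqrt{2r\mathcal E_q}\Big)(q\alpha)^{q/2}\le2^{q+1}\max(r,\mathcal E_q)\Big(\frac{16qr}n\Big)^{q/2}.$$
This proves Proposition~\ref{p:main}.

\subsection{The tied outcome}

Let $3\le k\le n$ and $q=2\lceil k/2\rceil-2$. Then $q$ is even, $2\le q\le k-1$, and $q/(q+2)=1-1/\lceil k/2\rceil$. Put $R=(n/(Kq))^{q/(q+2)}$. If $\mathcal E_q\le R$ and $r<R$, the left side of Proposition~\ref{p:main} is less than $1$, which is impossible. Since $d\ge r/3$, every $d$-Euclidean profile satisfies
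\begin{equation}\label{eq:key}
\mathcal E_q\le R\quad\Longrightarrow\quad d\ge\gamma\,(n/k)^{1-1/\lceil k/2\rceil},\qquad\text{where }\gamma=\frac1{3K}.
\end{equation}

It remains to show that $\mathcal E_q=0$ in every profile with the tied outcome. Consider an agenda $T\cup\{a\}$ of size $j\le k$, and let $w=w^j$. For $b\in T$, let $y_b$ be the indicator of $a>b$. A voter gives $w_{j-\sum_by_b}$ points to $a$. Write this function of $y\in\{0,1\}^T$ as $\sum_{T'\subseteq T}\kappa_{T'}\prod_{b\in T'}y_b$. By M\"obius inversion and nondegeneracy,
$$\kappa_T=\sum_{i=1}^j(-1)^{i-1}\binom{j-1}{i-1}w_i\ne0 .$$
The average number of points of $a$ is $\bar w$, both in the profile and for a uniformly random ranking. Subtracting the two averages gives
$$\sum_{\emptyset\ne T'\subseteq T}\kappa_{T'}\,\beta(a,T')=0 .$$
By induction on $|T|$, we get $\beta(a,T)=0$ whenever $1\le|T|\le k-1$. So $\mathcal E_q=0$, and \eqref{eq:key} proves Theorem~\ref{th:poly}. \qed

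\begin{proof}[Proof of Corollary~\ref{cor}]
A scoring vector of length two is both self-dual and nondegenerate. One of length three is self-dual if $w_1-2w_2+w_3=0$, which characterizes the Borda rule, and is nondegenerate otherwise. Part (a) follows from Theorems~\ref{th:dichotomy} and~\ref{th:poly}, and from the absence of majority cycles on a line.

For (b), the dimension is nondecreasing in $k$, so we may take $k=\lceil\log_2n\rceil$. Theorem~\ref{th:poly} then gives at least $\gamma(n/k)\,n^{-2/k}\ge\gamma n/(4k)$.
\end{proof}

\section{Proof of Theorem~\ref{th:random}}\label{sec:random}

Implicit constants in this section depend on $k$. Call a profile \emph{compatible} if each designated candidate has the largest plurality score of its agenda. We show that, with probability $1-o(1)$, every compatible profile, Euclidean or not, satisfies $\mathcal E_q=O(\log^3n)$. Since $R=\Omega(\sqrt n)$, the theorem will then follow from \eqref{eq:key}.

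For a profile $\cP$ and an agenda $S$, let $\delta_\cP(S)$ be the difference between the largest and the smallest plurality share in $S$. The shares have mean $1/|S|$, so $|\beta(a,S\setminus\{a\})|\le\delta_\cP(S)$ for all $a\in S$.

Fix $\epsilon\in(0,1)$. By Hoeffding's inequality and a union bound over the at most $kn^k$ shares, there is an integer $s=O(\epsilon^{-2}\log n)$ with the following property. For every profile $\cP$, some profile $\cQ$ with $s$ voters has all its shares within $\epsilon/8$ of those of $\cP$.

For a profile $\cQ$ with $s$ voters, let $\mathcal G(\cQ)$ be the set of agendas with $\delta_\cQ(S)\ge\epsilon/2$. In each of them, mark a candidate of smallest share in $\cQ$, breaking ties by index. Call $\cQ$ \emph{consistent} if in none of these agendas is the marked candidate the designated one. A given $\cQ$ is consistent with probability at most $(1-1/k)^{|\mathcal G(\cQ)|}$, and there are at most $n^{ns}$ choices of $\cQ$. Hence, with probability at least $1-1/n$, every consistent $\cQ$ satisfies
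$$|\mathcal G(\cQ)|\le k(ns+1)\ln n=O(\epsilon^{-2}\,n\log^2n).$$

Suppose that this event holds. Let $\cP$ be compatible, and let $\cQ$ approximate it as above. Then:
\begin{itemize}
\item If $S\in\mathcal G(\cQ)$, the marked candidate trails another candidate in $\cP$ by at least $\epsilon/4$, so it is not the designated one. Thus $\cQ$ is consistent.
\item If $\delta_\cP(S)\ge\epsilon$, then $\delta_\cQ(S)\ge3\epsilon/4$, so $S\in\mathcal G(\cQ)$.
\end{itemize}
Therefore only $O(\epsilon^{-2}n\log^2n)$ agendas have $\delta_\cP(S)\ge\epsilon$.

With probability $1-o(1)$, this holds simultaneously for all $\epsilon=2^{-i}$ with $1\le i\le\lceil k\log_2n\rceil$. For each such $\epsilon$, the agendas with $\epsilon\le\delta_\cP(S)\le2\epsilon$ contribute $O(n\log^2n)$ to $\sum_S\delta_\cP(S)^2$. The remaining agendas have $\delta_\cP(S)<n^{-k}$ and contribute at most $1$ in total. Hence
$$\mathcal E_q\le\frac kn\sum_S\delta_\cP(S)^2=O(\log^3n),$$
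as required. \qed

\section{Conclusion}

The planar theorem of \cite{est} rests on the fact that a majority margin changes sign when the ballots are reversed. We have shown that every statistic of $k$-tuples with this property can be reproduced in dimension $2\lfloor k/2\rfloor$, and that self-duality characterizes the scoring systems whose outcomes all occur in bounded dimension. For plurality the situation is very different. For fixed $k\ge3$, almost no assignment of winners is possible in dimension $o(n^{1-1/\lceil k/2\rceil})$.

The proof of Proposition~\ref{p:main} uses only that the constants and the voters' utilities lie in a space of dimension at most $r$. Up to constant factors, the lower bounds of Theorems~\ref{th:poly} and~\ref{th:random} therefore also hold when each voter has her own weights on the axes ($r=2d+1$), and under norm $\ell_p$ for a fixed even integer $p$ ($r=pd+1$).

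The following questions remain open.
\begin{itemize}
\item What is the exact exponent for plurality when $k$ is fixed? For $k=3$, we know only that it lies between $1/2$ and $1$.
\item Does every system with a vector that is not self-dual require polynomial dimension? When $w^3$ is the Borda vector, our lower bound is only $\Omega(\log\log n)$.
\item Do the polynomial lower bounds hold under norms $\ell_1$ and $\ell_\infty$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{bl} A.~Bogomolnaia and J.-F. Laslier. Euclidean preferences. \emph{Journal of Mathematical Economics}, 43:87--98, 2007.

\bibitem{broder} A.~Z. Broder, M.~Charikar, A.~M. Frieze and M.~Mitzenmacher. Min-wise independent permutations. \emph{Journal of Computer and System Sciences}, 60:630--659, 2000.

\bibitem{buchholz} A.~Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Mathematische Annalen}, 319:1--16, 2001.

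\bibitem{cns} H.~Chang, Y.~Narita and K.~Saito. Approximating choice data by discrete choice models. arXiv:2205.01882.

\bibitem{cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. In \emph{Proceedings of ITCS}, 2015. arXiv:1408.5099.

\bibitem{debord} B.~Debord. Caract\'erisation des matrices des pr\'ef\'erences nettes et m\'ethodes d'agr\'egation associ\'ees. \emph{Math\'ematiques et Sciences Humaines}, 97:5--17, 1987.

\bibitem{es} P.~Erd\H os and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Mathematica}, 2:463--470, 1935.

\bibitem{est} B.~Escoffier, O.~Spanjaard and M.~Tydrichov\'a. Weighted majority tournaments and Kemeny ranking with 2-dimensional Euclidean preferences. \emph{Discrete Applied Mathematics}, 318:6--12, 2022.

\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65:612--625, 2002.

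\bibitem{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69:217--232, 1995.

\bibitem{mcgarvey} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21:608--610, 1953.

\bibitem{saari} D.~G. Saari. A dictionary for voting paradoxes. \emph{Journal of Economic Theory}, 48:443--475, 1989.

\bibitem{sherstov} A.~A. Sherstov. Halfspace matrices. \emph{Computational Complexity}, 17:149--178, 2008.

\bibitem{tropp} J.~A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}, 2016. arXiv:1506.04711.

\bibitem{vg} A.~N. Varchenko and I.~M. Gelfand. Heaviside functions of a configuration of hyperplanes. \emph{Functional Analysis and Its Applications}, 21:255--270, 1987.

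\end{thebibliography}

\end{document}
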